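# Closed-Form Regression Revisited: Debiasing, Thresholding and the Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Thresholded ridge regression has an explicit formula, but when the dimension $p$ exceeds the sample size $n$ it estimates only a projection of the parameters. We ask whether any explicit estimator can avoid this. We study all estimators that use $L$ rounds of $W$ linear thresholding operations, with arbitrary computation between rounds. This class contains thresholded ridge regression, screening followed by refitting, iterative thresholding, and every ReLU network of depth $L$ and width $W$.

For Gaussian designs with $W\ge p\ge 2n$, and for $L$ up to order $s/\log W$, each such estimator has error at least $R\,(s/(LW))^{O(L)}$ on some $s$-sparse vector of norm at most $R$. An iteration of debiasing and thresholding converges superlinearly, and for moderate widths it matches this bound up to the constant in the exponent. In particular, if $s,n,p,W$ are proportional and the signal-to-noise ratio is a power of $n$, then order $\log n/\log\log n$ rounds are necessary and sufficient for the minimax rate.

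For unbounded parameters and any design in general position, an estimator with $W<(p/n)^{\lceil s/L\rceil-1}$ gains nothing from sparsity, for any linear combination of the parameters. This exponent is exact. No complexity assumption is used.

## 1 Introduction

Consider the linear model $y=X\beta+\epsilon$ with $n$ observations and $p$ parameters, at most $s$ of which are nonzero. For Gaussian designs and noise level $\sigma$, the minimax rate in Euclidean norm is $\sigma\sqrt{s\log(ep/s)/n}$. The Lasso [2] attains it however large the nonzero coefficients are [3, 4].

Since the Lasso is defined by an optimization problem, many authors have looked for explicit substitutes. Fan and Lv [5] and Wang and Leng [6] screen variables with one linear statistic. Shao and Deng [7] and Yang, Lozano and Ravikumar [8] threshold estimators of ridge type. Zhang and Politis [1] add a debiasing step, and obtain bootstrap confidence regions for linear combinations $\gamma=M\beta$ from a closed-form estimator.

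Zhang and Politis list three drawbacks of ridge regression and remove two of them. The third remains: if $p>n$, their estimator targets the projection of $\beta$ on the row space of $X$. This raises three questions.

1. Does the third drawback belong to ridge regression, or to every formula built from linear maps and thresholds?
2. If debiasing and thresholding are repeated, how many repetitions reach the accuracy of the Lasso? Can another scheme use fewer?
3. Is the problem easier if one only wants a prediction or a single linear combination?

Many upper bounds are known for the second question. Stagewise orthogonal matching pursuit [9], CoSaMP [10], hard thresholding pursuit [11] and SDAR [13] alternate between thresholding and refitting. The standard guarantees give a fixed contraction factor per iteration, and exact recovery from noiseless data within $O(s)$ iterations [10, 11, 12].

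The lower bounds known to us concern particular architectures. Liu et al. [14] treat unrolled soft thresholding under conditions on its weights. Celentano, Montanari and Wu [15] treat first order methods with a fixed number of iterations. Bamberger, Heckel and Krahmer [16] show that, when width is unrestricted, ReLU networks need two hidden layers and two are enough. The hardness results in [17, 18] are of another kind, since they rely on complexity assumptions and ill-conditioned designs.

We answer the three questions without restricting the architecture. Theorem 1 bounds the error of every estimator with $L$ rounds of $W$ linear comparisons. Theorem 2 gives an algorithm whose convergence is superlinear. When $W/s$ is at most a power of $n/s$, the two results show that the number of rounds needed for the minimax rate has order

$$
1+\frac{\Gamma}{\log(\Gamma n/s)},\qquad \Gamma=\log(R/\sigma)\in[1,s],
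$$

where $R$ bounds $\|\beta\|_2$. Theorems 3 and 4 treat unbounded parameters, for which a bounded number of rounds requires width exponential in $s$.

Our model is a linear version of Valiant's parallel comparison model [19]. Hiding one layer of the unknown per round is a familiar device in parallel optimization [20], and counting linear pieces is the usual route to depth bounds for ReLU networks [21]. A global count is useless here, because one round can already create more pieces than there are supports. We count only the pieces that meet a shrinking sequence of random balls.

Section 2 fixes the notation and assumptions, and Section 3 collects four lemmas. Section 4 gives the lower bound and Section 5 the algorithm. Section 6 treats linear combinations and unbounded parameters. Section 7 lists examples and Section 8 concludes. The longer proofs are in the appendix.

## 2 Preliminary

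The columns of $X$ are $x_1,\dots,x_p$, and $X_T$ is the submatrix with columns in $T$. The pseudoinverse of $X$ is $X^+$, and $\mathbf e_1,\dots,\mathbf e_p$ is the standard basis of $\mathbb R^p$. The letters $c,C$ denote positive absolute constants that may change from line to line. We write

$$
\Theta(s,R)=\{\beta:\|\beta\|_0\le s,\ \|\beta\|_2\le R\},\qquad 
\mathcal N_b=\{j:|\beta_j|>b\},\qquad \phi(x)=x\log(ep/x).
$$

The function $\phi$ is increasing and subadditive on $[0,p]$.

**Definition 1.** An *$(L,W)$-rule* is a rooted tree of depth $L$. Each internal node carries at most $W$ affine functions $f$ on $\mathbb R^n$, called queries. The vector of answers $\mathbf 1\{f(y)>0\}$ determines the next node. Each leaf carries an affine function of $y$, whose value is the output. The tree may depend in any way on $X$, on $s$ and $R$, and on the law of $\epsilon$. A randomized rule is a random tree that is independent of $(\beta,\epsilon)$.

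**Remark 1.** The estimator of [1] is a $(1,2p)$-rule, and remains one if the selected variables are refitted by least squares or ridge regression. One step of hard or soft iterative thresholding takes one round of width $2p$. Selecting the $s$ largest coordinates takes one round of width $O(p^2)$.

A ReLU network with $L$ hidden layers of width $W$ is an $(L,W)$-rule, whatever its weights and skip connections. Indeed, once the activation pattern of the earlier layers is fixed, the inputs to the next layer are affine in $y$.

**Assumptions**

1) $3s\le n\le p/2$ and $\sum_j\|x_j\|_2^2\le 4np$.

2) There are $0<q\le 3/4$ and $0<\delta\le1$ such that, for every unit vector $a\in\mathbb R^n$, at most $qp$ columns satisfy $|a^Tx_j|\le\delta$.

3) The entries of $X$ are independent $N(0,1)$, and $\epsilon\sim N(0,\sigma^2I_n)$ is independent of $X$, with $\sigma\ge0$. Moreover $p\ge2n$ and $n\ge C_0\phi(s)$, where $C_0$ is a sufficiently large absolute constant.

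**Remark 2.** The lower bound uses only the deterministic assumptions 1) and 2). The latter is a small-ball condition in the sense of [22], imposed on a randomly chosen column.

Some such condition is necessary. Let $X$ be a 0–1 matrix with $d$ ones in each column, in which two columns share fewer than $d/(2s)$ ones. Such matrices exist with $n=O(s^2\log^2p)$ [23]. Without noise, $\beta_j\ne0$ exactly when $y_i\neq0$ in more than half of the rows used by column $j$. For this design one round recovers $\beta$.

We use the following standard facts.

- **(F1)** If $G$ is Gaussian in $\mathbb R^j$ with covariance at least $v^2I_j$ and any mean, then $\mathrm{Prob}(\|G\|_2\le r)\le(\sqrt e\,r/(v\sqrt j))^j$. This is the maximal density times the volume of the ball.
- **(F2)** The singular values of a $d\times j$ standard Gaussian matrix, $j\le d$, lie between $\sqrt d-\sqrt j-t$ and $\sqrt d+\sqrt j+t$. Each bound fails with probability at most $e^{-t^2/2}$ [24].
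- **(F3)** $\mathrm{Prob}(|\chi^2_d/d-1|>4\sqrt{x/d})\le2e^{-x}$ for $0<x\le d$ [25].
- **(F4)** $\sum_{i\le m}\binom Wi\le(eW/m)^m$ for $0<m\le W$. The unit sphere of $\mathbb R^d$ has an $\varepsilon$-net with at most $(1+2/\varepsilon)^d$ points.

## 3 Some important lemmas

The first two lemmas drive the lower bound. The third verifies the assumptions for Gaussian designs, and the fourth controls the algorithm.

Given affine functions $f_1,\dots,f_W$, we say that $B\subset\mathbb R^n$ *shatters* $A\subset\{1,\dots,W\}$ if $(\mathbf 1\{f_i(y)>0\})_{i\in A}$ takes all $2^{|A|}$ values on $B$.

**Lemma 1.** *Let $B$ be nonempty and convex. The number of answer vectors that occur on $B$ is at most the number of shattered sets, the empty set included. If $A\neq\emptyset$ is shattered, then $\{y:f_i(y)=0,\ i\in A\}$ is an affine subspace of codimension $|A|$ that meets $B$.*

*Proof.* The first claim is Pajor's form of the Sauer–Shelah lemma [26]: a family of binary vectors shatters at least as many sets as it has members.

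For the second, let $\Phi=(f_i)_{i\in A}$. Choose one point of $B$ for each answer vector on $A$, and let $Q\subset\Phi(B)$ be the convex hull of their images. For small $t>0$, the translate $Q-t\mathbf 1$ has a point in every open orthant. Hence $t\mathbf 1$ is interior to $Q$, so $\Phi$ is onto. Since $Q$ is closed, it also contains $0$. ∎

The lower bound is built from the random sparse vector

$$
\xi=k^{-1/2}\sum_{i=1}^k g_i\mathbf e_{J_i},\tag{1}
$$

where the $g_i$ are $N(0,1)$, the $J_i$ are uniform on $\{1,\dots,p\}$, and all are independent.

**Lemma 2.**

*(a) Suppose assumption 2). If $F\subset\mathbb R^n$ is an affine subspace of codimension $j$ with $1\le j\le k/200$, then for every $r>0$,*

$$
\mathrm{Prob}(\mathrm{dist}(X\xi,F)\le r)\le\Big(\frac{24r}{\delta\sqrt j}\Big)^j+q^{k/2}.
$$

*(b) If $k\le p/12$ and $E\subset\mathbb R^p$ is an affine subspace of dimension at most $p/2$, then*

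$$
\mathrm{Prob}(\mathrm{dist}(\xi,E)\le1/104)\le2e^{-k/64}.
$$

**Lemma 3.** *Suppose assumption 3).*

*(a) With probability at least $1-2e^{-cn}$, assumptions 1) and 2) hold with $q=3n/(2p)$ and $\delta=c(n/p)^4$.*

*(b) With probability at least $1-2e^{-cp}$, every $r\in\mathbb R^n$ satisfies $p\|r\|_2/20\le\|X^Tr\|_1\le2p\|r\|_2$.*

For a set $T$ of variables, let $\widehat\beta(T)\in\mathbb R^p$ be the least squares fit on $T$, with residual $r(T)=y-X\widehat\beta(T)$. Define the debiased statistic, its noise level and an estimator of that level by

$$
z(T)=\widehat\beta(T)+\frac{X^Tr(T)}{n-|T|},\qquad 
v(T)=\sqrt{\sigma^2+\|\beta_{T^c}\|_2^2},\qquad 
\widehat v(T)=\frac{40\,\|X^Tr(T)\|_1}{p\sqrt n}.\tag{2}
$$

The denominator $n-|T|$ is the usual degrees-of-freedom adjustment [27]. Let $D(T)=\min_{b\ge0}|T\triangle\mathcal N_b|$ be the distance from $T$ to the level sets of $\beta$.

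**Lemma 4.** *Suppose assumption 3), and fix $\beta$ with $\|\beta\|_0\le s$. With probability at least $1-C/p$, the following holds for all integers $1\le\ell\le2s$, all $T$ with $D(T)\le\ell$, and all $U$ with $|U|\le\ell$:*

$$
v(T)\le\widehat v(T)\le160\,v(T),\qquad 
\sum_{j\in U}(z_j(T)-\beta_j)^2\le60^2\,\frac{\phi(\ell)}n\,v(T)^2.\tag{3}
$$

The bound depends on $D(T)$ rather than $|T|$. This is the source of superlinear convergence.

## 4 A lower bound for all threshold estimators

We allow more freedom at the leaves than Definition 1 does. The final estimate may be any function of the data, provided the leaf confines it to one of a limited number of subspaces.

**Theorem 1.** *Suppose assumptions 1) and 2). Let $L\ge1$, $W\ge n$ and $R>0$, and suppose*

$$
k:=\Big\lfloor\frac s{L+1}\Big\rfloor\ \ge\ \max\Big\{600,\ \frac{4\log(eW)}{\log(1/q)}\Big\}.\tag{4}
$$

*There is a distribution $\pi$ on $\Theta(s,R)$, depending only on $(p,s,L,W,\delta,R)$, with the following property.*

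*Take any $(L,W)$-rule, possibly randomized. Attach to each leaf at most $e^{k/200}$ affine subspaces of $\mathbb R^p$, each of dimension at most $p/2$. Let $\widehat\beta$ be any estimator whose value lies in a subspace attached to the leaf reached by $y$. If $\beta\sim\pi$ and $\epsilon$ is any random vector independent of $\beta$, then*

$$
\mathrm{Prob}\left(\|\widehat\beta-\beta\|_2\ge R\Big[c\,\delta\Big(\frac s{LW}\Big)^5\Big]^L\right)\ge0.9.\tag{5}
$$

An affine function of $y$ has a range of dimension at most $n\le p/2$, so the theorem covers every $(L,W)$-rule. It also covers screening down to $p/2$ variables followed by any method at all, including the Lasso. A final choice among several candidate fits, for instance by cross validation, is covered too.

For Gaussian designs and $W\ge p$, Lemma 3 turns the bound in (5) into

$$
R\,\big[c\,(s/(LW))^9\big]^L.\tag{6}
$$

**Remark 3.** Under $\pi$, the nonzero coefficients form $L+1$ groups with geometrically decreasing sizes. The group being examined in a given round is much larger than all later groups, and it settles almost all the answers of that round. The rule may learn this group completely, but it learns very little about the later ones.

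A rule can spend all its queries on a few directions and measure those precisely. Lemma 1 accounts for this by counting only linearly independent sets of unsettled queries.

## 5 Iterated debiasing and thresholding

For $1\le h\le s$, define a threshold and the corresponding selected set by

$$
b_h(T)=240\,\widehat v(T)\sqrt{\frac{\log(ep/h)}n},\qquad 
\mathcal S_h(T)=\{j:|z_j(T)|>b_h(T)\}.
$$

The following algorithm belongs to the family of [9, 11, 13]. It tries a strict threshold first, and uses a liberal one when that makes too little progress. It needs neither $\sigma$ nor $R$. The numerical constants have not been optimized.

**Algorithm 1** (Iterated debiasing and thresholding)

**Input:** design $X$, response $y$, sparsity bound $s$, and number of iterations $1\le N\le s$.

1. Set $T_0=\emptyset$ and $h=\lceil s/N\rceil$.
2. For $t=0,\dots,N-1$, compute $T_t'=\mathcal S_h(T_t)$. If $\widehat v(T_t')\le\widehat v(T_t)/320$, accept it and set $T_{t+1}=T_t'$. Otherwise reject it and set $T_{t+1}=\mathcal S_s(T_t)$.
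3. Output the least squares fit $\widehat\beta$ on $\mathcal S_s(T_N)$.

If a set with more than $3s$ elements appears, the algorithm outputs $0$.

Algorithm 1 is a $(4N+2,\,4p)$-rule. One round finds the signs of $X^Tr(T_t)$, after which $\widehat v(T_t)$ is linear in $y$. A second round applies both thresholds. A third finds the signs of $X^Tr(T_t')$, and a fourth makes the comparison in step 2. Step 3 takes two more rounds.

**Theorem 2.** *Suppose assumption 3). For each $\beta$ with $\|\beta\|_0\le s$, with probability at least $1-C/p$,*

$$
\|\widehat\beta-\beta\|_2\le C\sqrt{\frac{s\log(ep/s)}n}\left[\sigma+\|\beta\|_2\Big(\frac{C\,s\log(epN/s)}{nN}\Big)^{N/2}\right].\tag{7}
$$

The factor $N$ in the denominator is absent from the linear convergence bounds of [10, 11, 13]. It corresponds to the factor $L$ in (5). The probability in Theorem 2 is over $(X,\epsilon)$ for a fixed $\beta$. The lower bound applies in the same sense, because $\pi$ does not depend on the realization of $X$.

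**Corollary 1.** *For each $A\ge1$ there are $c_A,C_A>0$ with the following property. Suppose assumption 3) with $\sigma>0$, and*

$$
n\ge C_As,\qquad 4p\le W\le n(n/s)^A,\qquad 1\le\Gamma:=\log(R/\sigma)\le s.
$$

*Put $L_*=\Gamma/\log(\Gamma n/s)$.*

*1. If $1\le L\le c_AL_*$, then every estimator covered by Theorem 1 satisfies*

$$
\sup_{\beta\in\Theta(s,R)}\mathrm{Prob}(\|\widehat\beta-\beta\|_2>\sigma)\ge0.8 .
$$

*2. Algorithm 1 with $N=\lceil8L_*\rceil$ uses at most $32L_*+6$ rounds. For each $\beta\in\Theta(s,R)$, its error is at most $C\sigma\sqrt{s\log(ep/s)/n}$ with probability at least $1-C/p$.*

In this range, no rule of width $W$ improves on the number of rounds of Algorithm 1 by more than a constant factor, however its weights are chosen or trained.

## 6 Linear combinations and unbounded parameters

We now estimate $\gamma=M\beta$ for a known $p_1\times p$ matrix $M$, and remove the bound on $\|\beta\|_2$. Only a qualitative condition on the design is needed. The queries may also be polynomials, which includes comparisons of residual sums of squares.

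**Theorem 3.** *Suppose no hyperplane through the origin of $\mathbb R^n$ contains more than $qp$ columns of $X$, where $q<1$. Let $\epsilon$ have a symmetric distribution with $\mathbb E\|\epsilon\|_2<\infty$; the case $\epsilon=0$ is allowed. Let $\widehat\gamma$ be a deterministic $(L,W)$-rule whose queries are polynomials of degree at most $\Delta$. Put $\kappa=\lceil s/L\rceil-1$, and suppose*

$$
W\cdot\mathrm{Prob}\big(\mathrm{Binomial}(\kappa,1-q)<\Delta\big)<1.\tag{8}
$$

*Then, for every $M$ and every norm on $\mathbb R^{p_1}$,*

$$
\sup_{\|\beta\|_0\le s}\mathbb E\|\widehat\gamma-M\beta\|\ \ge\ 
\begin{cases}\mathbb E\|MX^+\epsilon\|&\text{if }M=MX^+X,\\ \infty&\text{otherwise.}\end{cases}\tag{9}
$$

The right side of (9) is the maximal risk of the least squares estimator $MX^+y$ over all of $\mathbb R^p$. So under (8), sparsity has no value for the maximal risk.

Suppose $p>n$ and every $n$ columns are linearly independent. Then we may take $q=n/p$, and for linear queries (8) reads

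$$
W<(p/n)^{\lceil s/L\rceil-1}.\tag{10}
$$

Under (10), each single coefficient has infinite maximal risk, and $X\beta$ is estimated no better than by $y$ itself. Only functions of the projection $X^+X\beta$ have finite risk. The third drawback in [1] is therefore shared by all these estimators.

The exponent in (10) cannot be improved.

**Theorem 4.** *Suppose assumption 3) with $\sigma=0$. Let $1\le L\le s$ and $\kappa=\lceil s/L\rceil-1$. Let $W_*$ be the least width of a deterministic $L$-round rule that recovers every $s$-sparse $\beta$ from $X\beta$. With probability at least $1-e^{-cn}$,*

$$
(p/n)^\kappa\le W_*\le22\,n^3\,(44\,p/n)^\kappa .
$$

The upper bound guesses blocks of columns that contain part of the support, as in information set decoding [28]. It is meant to show sharpness, and we do not claim that the rule is practical.

## 7 Examples

Table 1 lists consequences for Gaussian designs. The first row is the classical guarantee for thresholded least squares with known $\sigma$. The next three follow from Corollary 1 with $W=4p$, and the last from Theorem 4. The exponents $a,a'>0$ are fixed, and $n\ge C_0\phi(s)$ throughout.

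**Table 1.** Order of the number of rounds that is necessary and sufficient.

| Dimensions | Signal | Goal | Rounds |
|---|---|---|---|
| $p\le n/2$ | unbounded | minimax rate | $1$ |
| $p=2n$, $s=cn$ | $R/\sigma=n^a$ | minimax rate | $\log n/\log\log n$ |
| $p=2n$, $s=ne^{-\sqrt{\log n}}$ | $R/\sigma=n^a$ | minimax rate | $\sqrt{\log n}$ |
| $2n\le p\le n^{a'}$, $s\le n^{1-a}$ | $e\le R/\sigma\le e^s$ | minimax rate | $1+\log(R/\sigma)/\log n$ |
| $p\ge n^{1+a}$, $22n^3\le W\le p^{a'}$ | noiseless | exact recovery | $s$ |

The first two rows can have the same sparsity, signal strength and minimax rate. Passing from $p=n/2$ to $p=2n$ changes the number of rounds from one to a quantity that tends to infinity.

## 8 Conclusion

When $p\ge2n$ and the design is Gaussian, an estimator built from linear maps and thresholds must either proceed sequentially or be very wide. For moderate widths, repeated debiasing and thresholding uses the smallest possible number of rounds up to a constant factor. For unbounded parameters, the tradeoff between rounds and width has the exact exponent $\lceil s/L\rceil-1$.

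Three limits remain. The constants in the exponents of (5) and (7) do not agree. The upper bounds are proved only for Gaussian designs. Finally, the lower bounds do not cover methods whose linear maps vary continuously with the data, such as iteratively reweighted ridge regression.

## Appendix

### Proof of Lemma 2

(a) Put $\eta=1/200$. Let $V$ be the $j$-dimensional normal space of $F$, and let $u_i$ be the projection of $x_{J_i}$ on $V$. Given the indices, the projection of $X\xi$ on $V$ is Gaussian with covariance $k^{-1}\sum_iu_iu_i^T$.

Call the indices *bad* if some unit vector $a\in V$ has $|a^Tu_i|>\delta$ for fewer than $\eta k$ values of $i$. If they are not bad, the covariance is at least $\eta\delta^2$ times the identity on $V$. Then (F1) gives the first term of the bound, since $\sqrt{200e}<24$.

We bound the probability of bad indices by sample compression [29]. For $a$ as above, let $I=\{i:|a^Tu_i|\le\delta\}$, so that $|I|>(1-\eta)k$. There are two cases.

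- If $(u_i)_{i\in I}$ spans $V$, then $\{a'\in V:|a'^Tu_i|\le\delta,\ i\in I\}$ is a polytope that contains a unit vector. It therefore has a vertex $a^*$ of norm at least 1. This vertex is determined by $j$ of the equations $a^{*T}u_i=\pm\delta$.
- Otherwise choose a basis of the span from among $(u_i)_{i\in I}$. Let $a^*$ be a unit vector of $V$ orthogonal to it, chosen as a fixed measurable function of that basis.

In both cases $\|a^*\|_2\ge1$, and $a^*$ is determined by at most $j$ signs and by $(J_i)_{i\in I_0}$ for some $I_0\subset I$ with $|I_0|\le j$. Moreover $|a^{*T}x_{J_i}|\le\delta$ for all $i\in I\setminus I_0$.

For fixed $I$, $I_0$ and signs, independence and assumption 2) bound the probability of this event by $q^{(1-2\eta)k}$. By (F4), the number of choices is at most

$$
(2e^2/\eta^2)^{\eta k}\le(4/3)^{k/4}\le q^{-k/4}.
$$

So the indices are bad with probability at most $q^{k/2}$.

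(b) Let $\Pi$ be the orthogonal projection on the normal space of $E$. Its trace is at least $p/2$, so at least $p/3$ indices $j$ have $\Pi_{jj}\ge1/4$. Given the earlier draws, each $J_i$ is a new index of this kind with probability at least $1/3-k/p\ge1/4$. By Hoeffding's inequality, except with probability $e^{-k/32}$, the draws contain a set $G$ of at least $k/8$ distinct such indices.

The matrix $\sum_{j\in G}\Pi\mathbf e_j\mathbf e_j^T\Pi$ has rank at most $|G|$, norm at most 1 and trace at least $|G|/4$. Hence at least $|G|/8\ge k/64$ of its eigenvalues are at least $1/8$. Given the indices, $\Pi\xi$ thus has covariance at least $1/(8k)$ times the identity on a subspace of dimension at least $k/64$. By (F1), the conditional probability in question is at most $(\sqrt{512e}/104)^{k/64}\le e^{-k/64}$. ∎

### Proof of Lemma 3

By (F2), $\|X\|_{\rm op}\le2\sqrt p$ except with probability $e^{-cp}$. This gives $\sum_j\|x_j\|_2^2\le4np$ and the upper bound in (b). The inequality $3s\le n$ holds because $C_0$ is large.

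(a) Put $d=\lceil3n/2\rceil$. Suppose a unit vector $a$ has $|a^Tx_j|\le\delta$ for all $j$ in a set $I$ of size $d$. Fix a net of the sphere with mesh $\frac\delta2\sqrt{d/p}$. If $\|X\|_{\rm op}\le2\sqrt p$, some point $a'$ of the net has $\|X_I^Ta'\|_2\le2\delta\sqrt d$. By (F1), (F4) and $n\le2d/3$, such a pair $(a',I)$ exists with probability at most

$$
\Big(\frac{6\sqrt{p/d}}\delta\Big)^n\Big(\frac{ep}d\Big)^d(2\sqrt e\,\delta)^d\le\big[C\delta^{1/3}(p/n)^{4/3}\big]^d .
$$

This is at most $e^{-d}$ for $\delta=c(n/p)^4$. Since $d-1\le3n/2$, assumption 2) follows.

(b) Gordon's min–max inequality [30], applied to the unit sphere of $\mathbb R^n$ and to $\{-1,1\}^p$, states that

$$
\mathbb E\min_{\|a\|_2=1}\|X^Ta\|_1\ge\mathbb E\|g'\|_1-\sqrt p\,\mathbb E\|g\|_2 ,
$$

where $g\in\mathbb R^n$ and $g'\in\mathbb R^p$ are standard Gaussian. The right side is at least $p\sqrt{2/\pi}-\sqrt{pn}\ge0.09p$. The minimum is a $\sqrt p$-Lipschitz function of $X$, so Gaussian concentration gives the lower bound. ∎

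### Proof of Lemma 4

Every set $T$ in the statement has $|T|\le3s\le n/100$. Fix such a set, a unit vector $a\in\mathbb R^p$, and $1\le x\le n/200$. Write $v,r,z$ for $v(T),r(T),z(T)$, and put $d=n-|T|$. If $v=0$, then almost surely $r=0$ and $z=\beta$, so assume $v>0$.

The vector $w=y-X_T\beta_T$ is $N(0,v^2I_n)$ and independent of $X_T$. Hence $\chi=\|r\|_2^2/v^2$ has the $\chi^2_d$ distribution. The matrix $\widetilde X=X_{T^c}-w\beta_{T^c}^T/v^2$ is independent of $(X_T,w)$, and its rows are independent centered Gaussian vectors with covariance at most the identity. Since $w^Tr=\|r\|_2^2$,

$$
a^T(z-\beta)=a_T^TX_T^+w+\Big(\frac\chi d-1\Big)a_{T^c}^T\beta_{T^c}+\frac{a_{T^c}^T\widetilde X^Tr}d.\tag{11}
$$

By (F2) and (F3), except with probability $3e^{-x}$, the least singular value of $X_T$ is at least $\sqrt n/2$ and $|\chi/d-1|\le5\sqrt{x/n}$. The latter implies

$$
v/2\le\|r\|_2/\sqrt n\le2v.\tag{12}
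$$

The first term of (11) is centered Gaussian given $X_T$, and the third is centered Gaussian given $(X_T,w)$. On the respective events above, each has standard deviation at most $2v/\sqrt n$. Also $|a_{T^c}^T\beta_{T^c}|\le v$. So, except with probability $7e^{-x}$, we have (12) and $|a^T(z-\beta)|\le11v\sqrt{x/n}$.

Now fix $\ell$, and note that $\phi(\ell)\ge\log(ep)$. There are at most $s+1$ level sets, so at most $(s+1)e^{\phi(\ell)}\le e^{2\phi(\ell)}$ sets $T$ have $D(T)\le\ell$. There are at most $e^{\phi(\ell)}$ sets $U$. The unit sphere of $\mathbb R^U$ has a $\frac12$-net with at most $5^\ell\le e^{2\phi(\ell)}$ points.

Take $x=7\phi(\ell)$, which is at most $n/200$ for large $C_0$. A union bound over these choices and over $\ell$ leaves a failure probability of at most $14s/(ep)^2\le1/p$. Outside this event, $\|(z-\beta)_U\|_2\le22v\sqrt{7\phi(\ell)/n}$, which gives the second part of (3). The first part follows from (12) and Lemma 3(b). ∎

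### Proof of Theorem 1

We condition on $\epsilon$ and on the tree, so both are deterministic.

**Step 1: the parameters.** Let $m$ be the largest integer with $1\le m\le k/200$ and $(eW/m)^m\le q^{-k/4}$. It exists by (4).

By maximality, either $m+1>k/200$, or $(m+1)\log(eW/(m+1))>\frac k4\log\frac43$. In the second case we use $\log(ex)\le2\sqrt x$. In both cases we obtain $m\ge k^2/(1600W)$. Also $m\le W/(600L)$, and therefore

$$
\zeta:=(eW/m)^mq^{k/2}\le\Big(\frac m{eW}\Big)^m\le(1000L)^{-m}.\tag{13}
$$

Put

$$
K=20\sqrt{n(L+1)},\qquad u=\frac m{100L},\qquad \rho=c_1\delta\Big(\frac s{LW}\Big)^5 .
$$

Since $k\ge s/(4L)$ and $n\le W$, we have $u^{3/2}/(WK)\ge c\,s^3/(W^3L^5)$. So a small absolute constant $c_1$ ensures

$$
\rho\le\tfrac12,\qquad 48eWK\rho/\delta\le u^{3/2}.\tag{14}
$$

**Step 2: the prior.** Let $\xi_0,\dots,\xi_L$ be independent copies of (1), and set

$$
\tau_t=\frac R{10}\rho^t,\qquad\beta=\sum_{t=0}^L\tau_t\xi_t.
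$$

Then $\|\beta\|_0\le s$. Also $\mathbb E\|\beta\|_2^2\le\frac43(R/10)^2$, so $\|\beta\|_2>R$ has probability at most $0.02$.

For $1\le t\le L$, let $B_t$ be the closed ball of radius $2K\tau_t$ centered at $\epsilon+\sum_{i<t}\tau_iX\xi_i$. Assumption 1) gives $\mathbb E\|X\xi_t\|_2^2\le4n$. So, except with probability $0.01$, we have $\|X\xi_t\|_2\le K$ for all $t$. On this event $y$ belongs to every $B_t$.

**Step 3: a short list of nodes.** We define lists $\mathcal V_t$ of nodes of depth $t$. The list $\mathcal V_0$ consists of the root. Call $\nu\in\mathcal V_t$ *crowded* if $B_{t+1}$ shatters some $m$ of its queries. For each $\nu\in\mathcal V_t$ that is not crowded, put into $\mathcal V_{t+1}$ all children of $\nu$ whose answer vector occurs on $B_{t+1}$.

The list $\mathcal V_t$ depends only on $\xi_0,\dots,\xi_{t-1}$. If no listed node is crowded and $y$ belongs to every ball, then the leaf reached by $y$ is in $\mathcal V_L$.

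Condition on $\xi_0,\dots,\xi_{t-1}$, and fix $\nu\in\mathcal V_t$ and $1\le j\le m$. By Lemma 1, a given set of $j$ queries can be shattered by $B_{t+1}$ only if $X\xi_t$ lies within $2K\rho$ of a fixed affine subspace of codimension $j$. By Lemma 2(a) and (14), the expected number of shattered sets of size $j$ is at most

$$
\binom Wj\left[\Big(\frac{48K\rho}{\delta\sqrt j}\Big)^j+q^{k/2}\right]\le\Big(\frac uj\Big)^{3j/2}+\binom Wjq^{k/2}.\tag{15}
$$

Subsets of shattered sets are shattered, so a node that is not crowded has only shattered sets of size less than $m$. By Lemma 1, the expected number of children that $\nu$ contributes is at most

$$
1+\sum_{j\ge1}\Big(\frac uj\Big)^{3j/2}+\zeta\le\Big(\sum_{j\ge0}\frac{u^j}{j!}\Big)^{3/2}+\zeta\le e^{3u/2+\zeta}.
$$

With (13), this gives

$$
\mathbb E|\mathcal V_t|\le\exp(3uL/2+L\zeta)\le e^{0.016m},\qquad t\le L.\tag{16}
$$

By (15) with $j=m$, a listed node is crowded with conditional probability at most $(100L)^{-3m/2}+\zeta\le2(1000L)^{-m}$. So the probability that some listed node is crowded is at most

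$$
2L\,e^{0.016m}(1000L)^{-m}\le0.01.
$$

**Step 4: the last group is missed.** The vector $\xi_L$ is independent of $\xi_0,\dots,\xi_{L-1}$, and hence of $\mathcal V_L$. Also $k\le s/2\le p/12$. Apply Lemma 2(b) to each subspace attached to a leaf in $\mathcal V_L$. By (16), the probability that one of them lies within $\tau_L/104$ of $\beta$ is at most

$$
e^{0.016m}\cdot e^{k/200}\cdot2e^{-k/64}\le0.01,
$$

since $m\le k/200$ and $k\ge600$.

Altogether, with probability at least $0.95$, we have $\|\beta\|_2\le R$ and $\|\widehat\beta-\beta\|_2\ge R\rho^L/1040$. Let $\pi$ be the law of $\beta$ conditioned on $\|\beta\|_2\le R$. Then (5) holds with $c=c_1/1040$. ∎

### Proof of Theorem 2

We work on the event of Lemma 4.

**Step 1: one update.** Let $D(T)\le2s$ and $1\le h'\le s$. Put $\ell=\max\{D(T),h'\}$, $b=b_{h'}(T)$ and $T'=\mathcal S_{h'}(T)$, and define

$$
U=\{j:|z_j(T)-\beta_j|>b/2\}.
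$$

Since $\widehat v(T)\ge v(T)$ and $\ell\ge h'$, we have $b^2/4\ge4\cdot60^2v(T)^2\phi(\ell)/(\ell n)$. If $|U|>\ell/4$, a subset of $U$ of size $\min\{|U|,\ell\}$ would violate (3). Hence $|U|\le\ell/4$.

If $j\in T'$ and $|\beta_j|\le b/2$, then $j\in U$. If $j\notin T'$ and $|\beta_j|>2b$, then $|z_j(T)-\beta_j|>|\beta_j|/2$, and again $j\in U$. Comparing $T'$ with $\mathcal N_{b/2}$ and using (3), we get

$$
D(T')\le\ell/4+\#\{j:b/2<|\beta_j|\le2b\},\tag{17}
$$

$$
\|\beta_{T'^c}\|_2^2\le4\cdot60^2\,\frac{\phi(\ell)}n\,v(T)^2+\sum_j\beta_j^2\,\mathbf 1\{|\beta_j|\le2b\}.\tag{18}
$$

By (17), $D(T')\le2s$. Since $D(\emptyset)=0$, Lemma 4 applies to every set used by the algorithm, and none has more than $3s$ elements. For $h'=s$, (18) gives

$$
\|\beta_{T'^c}\|_2^2\le C\frac{\phi(s)}n\,v(T)^2\le10^{-10}\,v(T)^2,\tag{19}
$$

where the last inequality holds for large $C_0$.

**Step 2: geometric decrease.** Put $v_t=v(T_t)$. An acceptance gives $v_{t+1}\le v_t/2$ by (3). A rejection gives $v_{t+1}^2\le10^{-10}v_t^2+\sigma^2$ by (19). So once $v_t\le10^5\sigma$, this remains true. While $v_t>10^5\sigma$, we have $v_{t+1}\le v_t/2$.

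Thus either $v_N\le10^5\sigma$, or $v_t>10^5\sigma$ for all $t\le N$. Step 3 treats the second case.

**Step 3: the contraction factors have a small sum.** For $0\le t<N$, put

$$
\lambda^2=\frac{\log(ep/h)}n,\qquad b_t=b_h(T_t),\qquad 
\ell_t=\max\{D(T_t),h\},\qquad 
\alpha_t=\frac{\|\beta_{T_t'^c}\|_2^2}{v_t^2}.
$$

The ratio $b_t/(240\lambda v_t)$ lies in $[1,160]$, and $v_t$ at least halves in each iteration. So each nonzero coefficient satisfies $b_t/2<|\beta_j|\le2b_t$ for at most ten values of $t$. If $m_t$ is the number of such coefficients at time $t$, then $\sum_tm_t\le10s$. Summing a geometric series for each $j$ also gives

$$
\sum_t\sum_j\frac{\beta_j^2}{v_t^2}\mathbf 1\{|\beta_j|\le2b_t\}\le Cs\lambda^2.\tag{20}
$$

After an acceptance, (17) gives $\ell_{t+1}\le\ell_t/4+h+m_t$. Since $\phi(\ell/4)\le0.6\,\phi(\ell)$, subadditivity yields

$$
\phi(\ell_{t+1})\le0.6\,\phi(\ell_t)+(h+m_t)\log(ep/h).
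$$

After a rejection, $\phi(\ell_{t+1})\le2\phi(s)$. Let $F$ be the number of rejections. Since $\ell_0=h$ and $Nh\le2s$, summation gives

$$
\sum_t\phi(\ell_t)\le30s\log(ep/h)+5F\phi(s).
$$

Together with (18) and (20), this shows

$$
\sum_t\alpha_t\le Cs\lambda^2+CF\phi(s)/n.\tag{21}
$$

At a rejection, (3) gives $v(T_t')>v_t/51200$. Since $\sigma<10^{-5}v_t$, it follows that $\alpha_t>2\cdot10^{-10}$. Hence $F\le C\sum_t\alpha_t$. For large $C_0$, the last term of (21) can be absorbed in the left side, and we obtain

$$
\sum_t\alpha_t\le Cs\lambda^2 .
$$

In every iteration $\|\beta_{T_{t+1}^c}\|_2^2\le\alpha_tv_t^2$. At an acceptance this is the definition of $\alpha_t$. At a rejection it follows from (19) and $\alpha_t>2\cdot10^{-10}$. Since $v_{t+1}>10^5\sigma$, we get $v_{t+1}^2\le2\alpha_tv_t^2$, and likewise $v_0^2\le2\|\beta\|_2^2$. The inequality of arithmetic and geometric means now gives $v_N^2\le2\|\beta\|_2^2(Cs\lambda^2/N)^N$.

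In both cases of Step 2, therefore,

$$
v_N\le10^5\sigma+2\|\beta\|_2\Big(\frac{Cs\log(epN/s)}{nN}\Big)^{N/2}.\tag{22}
$$

**Step 4: the output.** Let $\widehat T=\mathcal S_s(T_N)$. By (19), $\|\beta_{\widehat T^c}\|_2^2\le C\phi(s)v_N^2/n$ and $v(\widehat T)^2\le2v_N^2$. On $\widehat T$, the output $\widehat\beta$ coincides with $z(\widehat T)$. Split $\widehat T$ into two sets of size at most $2s$, and apply (3) to each. This gives $\|\widehat\beta-\beta\|_2^2\le C\phi(s)v_N^2/n$, and (22) completes the proof. ∎

### Proof of Corollary 1

1. The function $\Gamma\mapsto\Gamma/\log(\Gamma n/s)$ is increasing on $[1,s]$. Hence $L_*\le\min\{\Gamma,\ s/\log n\}$. Since $\log W\le(A+1)\log n$, condition (4) holds for small $c_A$. Since $W/s\le(n/s)^{A+1}$, the bound (6) is at least

$$
R\exp\{-C(A+1)L\log(\Gamma n/s)\}\ge R\exp\{-C(A+1)c_A\Gamma\}.
$$

This exceeds $\sigma$ for small $c_A$. Apply Theorem 1 conditionally on $X$, on the event of Lemma 3(a). That event has probability at least $0.9$ for large $C_A$, and $\pi$ is the same for all $X$. Averaging over $X$ proves the claim.

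2. For large $C_A$ we have $\log n\ge8$, so $N\le s$. Put $x=Nn/s$ and $w=\Gamma n/s$. Then $pN/s\le x^{A+1}$ and $x\ge C_A$, so the base of the power in (7) is at most $x^{-1/2}$. Also $x\ge8w/\log w\ge\sqrt w$. The power is therefore at most $w^{-N/8}\le e^{-\Gamma}=\sigma/R$, and Theorem 2 gives the claim. ∎

### Proof of Theorem 3

For a nonzero polynomial $P$ on $\mathbb R^n$, let $\mathsf D_jP(y)$ be the leading coefficient of $P(y+tx_j)$ as a polynomial in $t$. This is a nonzero polynomial in $y$. It equals $P$ if the derivative of $P$ in the direction $x_j$ vanishes identically, and it has smaller degree otherwise.

If $P$ is not constant, the directions in which its derivative vanishes identically form a proper subspace. So a uniformly chosen $j$ lowers the degree with probability at least $1-q$. After $\kappa$ independent choices, a polynomial of degree at most $\Delta$ is still nonconstant with probability at most $\mathrm{Prob}(\mathrm{Binomial}(\kappa,1-q)<\Delta)$. By (8), any $W$ such polynomials can be reduced to nonzero constants by one common sequence of $\kappa$ operators.

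We now follow a path from the root. At each node, apply the operators chosen so far to its nonzero queries. Then choose $\kappa$ further operators that reduce all the results to constants. Move to the child indicated by the signs of these constants, answering $0$ to any query that vanishes identically. This produces a leaf and indices $j_1,\dots,j_d$ with $d=L\kappa\le s-1$. For every nonzero query $P$ on the path, $\mathsf D_{j_d}\cdots\mathsf D_{j_1}P$ is a nonzero constant whose sign agrees with the path.

If $\mathsf D_jP$ has a constant strict sign on a compact set $B$, then $P$ has that sign on $B+tx_j$ for all large $t$. Start from the ball of radius $r$ about the origin, and apply this observation to $j_d,j_{d-1},\dots,j_1$ in turn. There are finitely many queries on the path, so one value of $t$ serves for all of them at each step. We obtain a vector $\beta^{(r)}$ with $\|\beta^{(r)}\|_0\le s-1$ such that every point within distance $r$ of $X\beta^{(r)}$ reaches our leaf.

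The leaf does not depend on $r$. Let $Ay+a$ be its output.

Suppose $(AX-M)\mathbf e_j\ne0$ for some $j$. The vectors $\beta^{(r)}\pm t\mathbf e_j$ are $s$-sparse. If $t\|x_j\|_2\le r/2$ and $\|\epsilon\|_2\le r/2$, both lead to our leaf, and their errors differ by $2t(AX-M)\mathbf e_j$. So one of their risks is at least

$$
t\,\|(AX-M)\mathbf e_j\|\,\mathrm{Prob}(\|\epsilon\|_2\le r/2).
$$

Letting $r\to\infty$ and then $t\to\infty$ shows that the maximal risk is infinite.

Otherwise $AX=M$. The hypothesis on the columns implies that $X$ has rank $n$, so $A=MX^+$ and $M=MX^+X$. The risk at $\beta^{(r)}$ is at least $\mathbb E[\|A\epsilon+a\|\mathbf 1\{\|\epsilon\|_2\le r\}]$. As $r\to\infty$ this tends to $\mathbb E\|A\epsilon+a\|$, which is at least $\mathbb E\|A\epsilon\|$ by symmetry. ∎

### Proof of Theorem 4

Almost surely every $n$ columns are linearly independent. So the lower bound is Theorem 3 with $M=I_p$ and $\epsilon=0$.

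**Blocks.** If $\kappa\ge1$, partition the variables into at most $16\kappa p/n$ groups, each of size at most $n/(4\kappa)$. A *block* is a union of at most $\kappa$ groups. If $\kappa=0$, the only block is the empty set. By (F4), there are at most $(44p/n)^\kappa$ blocks. Each has at most $n/4$ elements, and any $\kappa$ variables lie in a common block.

For a block $Z$ and a set $T$ with $|T|\le s$, let $P_{Z,T}$ be the projection on the orthogonal complement of the columns in $Z\cup T$. With probability at least $1-e^{-cn}$,

$$
\tfrac12\sqrt n\,\|w\|_2\le\|P_{Z,T}Xw\|_2\le2\sqrt n\,\|w\|_2\tag{23}
$$

for all such $Z,T$ and all $2s$-sparse $w$ that vanish on $Z\cup T$. Indeed, for fixed $Z$, $T$ and support of $w$, this is (F2) for a matrix with at least $0.7n$ rows. The number of choices is at most $e^{C\phi(s)}$, and $C_0$ is large.

**One round.** The rule maintains a subset $T$ of the support of $\beta$, initially empty. Put $H=5n$. For each block $Z$, let $r=P_{Z,T}y$, and query

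$$
\pm\big(r_i-(l/H)\,r_{i'}\big),\qquad 1\le i,i'\le n,\quad l=-H,\dots,H.
$$

This takes at most $22n^3$ queries per block. The answers reveal whether $r=0$. If so, (23) shows that $\beta$ is supported on $Z\cup T$, and least squares on this set returns $\beta$.

Suppose that $r\ne0$ for every block, and fix a block $Z$. Let $w$ be the restriction of $\beta$ to the complement of $Z\cup T$, so that $r=P_{Z,T}Xw$. Let $w'$ be any $s$-sparse vector vanishing on $Z\cup T$ for which $r'=P_{Z,T}Xw'$ gives the same answers. Rescale $w$ and $w'$ by positive factors so that $\|r\|_\infty=\|r'\|_\infty=1$.

The answers determine a coordinate of largest modulus and its sign. They also determine the ratio of every other coordinate to that one, up to $1/H$. Thus $\|r-r'\|_\infty\le1/H$, and (23) gives

$$
\|w-w'\|_2\le\frac2H<\frac1{2n}\le\frac1{2\sqrt{ns}}\le\|w\|_\infty .
$$

So the position of the largest entry of $w$ lies in the support of every such $w'$. The rule takes the intersection of the supports of all vectors $w'$ consistent with the answers. This set is determined by the answers and is nonempty. It is contained in the support of $\beta$ and is disjoint from $Z\cup T$. The rule adds these sets to $T$, for all blocks at once.

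**Progress.** At least $\kappa+1$ variables are added. Otherwise they would all lie in one block, which itself contributes a variable outside it. Since $L(\kappa+1)\ge s$, after $L$ rounds the rule has either stopped or found the whole support. In the second case, least squares on $T$ returns $\beta$. ∎
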